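# Explicit Best Policy Identification in Linear MDPs: The Price of Polynomial Time Is √d

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identifying an $\varepsilon$-optimal policy, with confidence $1-\delta$, in an explorable Markov decision process with $d$-dimensional linear features. The natural instance-dependent benchmark is $\mathcal C\log(1/\delta)$ episodes, where $\mathcal C$ is the value of an experimental design problem. Known algorithms that approach it enumerate exponentially many policies. We determine how closely it can be approached in polynomial time. Our algorithm, PROBE, uses $\mathcal C\,(\sqrt d\log(1/\delta)+d)$ episodes, up to horizon factors, logarithms and lower-order terms. Its running time does not depend on the number of states. When $\log(1/\delta)\le\sqrt d$, it matches or improves the leading terms known for exponential-time algorithms. The term $d$ is necessary on some instances for information-theoretic reasons. Under the planted clique hypothesis, no polynomial-time algorithm can replace $\sqrt d$ by $d^{\alpha}$ with $\alpha<1/2$, even at horizon one, whereas exponential time removes this factor.

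## 1 Introduction

For linear bandits with explicitly listed arms, statistical and computational efficiency are compatible. The sample complexity of best arm identification is governed by a minimax design problem [2, 3]. Zaki, Mohan and Gopalan [1] showed how to solve that problem explicitly, through a game between a learner that allocates samples and an opponent that proposes confusing parameters. They asked whether this approach extends to finding best policies in Markov decision processes (MDPs).

The difficulty lies with the opponent. In a bandit it can inspect every arm. In an MDP the arms are policies, and its best response maximizes a convex quadratic over all of them. The algorithms with the sharpest finite-sample guarantees, PEDEL for linear MDPs [9] and PERP for tabular MDPs [12], enumerate policies. Al-Marjani, Tirinzoni and Kaufmann [10] asked, already for tabular MDPs, whether such guarantees can be nearly matched in polynomial time.

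We determine the optimal polynomial-time overhead for linear MDPs. Let $r=\min\{d,S\log(2A)\}$, where $S\le\infty$ and $A$ count states and actions. Ignore horizon factors, logarithms and lower-order terms.

- A polynomial-time algorithm uses $\mathcal C(\sqrt r\log(1/\delta)+r)$ episodes (Theorem 1).
- Under the planted clique hypothesis, the exponent $1/2$ is optimal among polynomial-time algorithms (Theorem 2).

For comparison, $\mathcal C\log(1/\delta)$ episodes are necessary, and $\mathcal C(\log(1/\delta)+r)$ suffice in exponential time (Proposition 1). Among guarantees stated in terms of $\mathcal C$, polynomial time therefore costs nothing while $\log(1/\delta)\le\sqrt r$, and costs a factor $\sqrt r$ at high confidence. Linear bandits are the case $S=1$, where this factor is logarithmic.

### 1.1 Related Work

The game approach originates in [4], and asymptotically optimal algorithms for linear bandits appear in [5, 6]. Katz-Samuels et al. [7] introduced Gaussian-width designs. Their oracle-efficient algorithm multiplies $\log(1/\delta)$ by the squared width, which can lose a full factor of the dimension. Li et al. [14] study instance-optimal identification in contextual bandits.

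Linear MDPs are defined as in [8]. PEDEL [9] works under the explorability assumption that we also use. For tabular MDPs, [10] proves a lower bound in terms of differences of occupancy measures, and PERP [12] estimates these differences. PRINCIPLE [11] runs in polynomial time with a larger complexity measure. Kone and Jamieson [13] obtain asymptotic optimality for exact identification in tabular MDPs, using rejection sampling to find confusing models. Boone and Maillard [15] prove hardness of evaluating regret lower bounds over general model classes.

| Algorithm | Setting | Leading term | Polynomial time |
|---|---|---|---|
| PEDEL [9] | linear MDPs | $\mathcal C'(\log(1/\delta)+d)$ | no |
| PERP [12] | tabular MDPs | $\mathcal C(\log(1/\delta)+S)$ | no |
| Proposition 1(b) | linear MDPs | $\mathcal C(\log(1/\delta)+r)$ | no |
| **PROBE** | linear MDPs | $\mathcal C(\sqrt r\log(1/\delta)+r)$ | **yes** |

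*Table 1. Horizon factors and logarithms are omitted. The quantity $\mathcal C'$ measures the cost of estimating policy values rather than their differences. Taken over all policies, it is at least $\mathcal C$ up to horizon factors.*

## 2 Problem Statement and Notation

An episode has $H$ stages and starts from a state drawn from an unknown distribution. There are $A\ge2$ actions. The learner can evaluate features $\phi_h(s,a)\in\mathbb R^d$ of norm at most one. We regard $\phi_h$ as the $h$-th block of a vector in $\mathbb R^{dH}$.

Rewards have mean $\langle\phi_h(s,a),\theta\rangle\in[-1,1]$ and independent standard Gaussian noise. For every bounded $f$, the expectation $\mathbb E[f(s_{h+1})\mid s_h=s,a_h=a]$ is linear in $\phi_h(s,a)$. Both $\theta$ and the transitions are unknown.

For a policy $\nu$, possibly randomized and history dependent, put
$$\Phi^\nu=\mathbb E^\nu\sum_h\phi_h,\qquad \Lambda^\nu=\mathbb E^\nu\sum_h\phi_h\phi_h^\top .$$
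Then $\|\Phi^\nu\|\le\sqrt H$ and $\|\Lambda^\nu\|_F\le\sqrt H$. The set $\mathcal L$ of all $\Lambda^\nu$ is convex. We assume **explorability**: some $\Lambda\in\mathcal L$ satisfies $\Lambda\succeq\lambda I$, for a known $\lambda\in(0,1]$.

Let $\Pi$ be the set of deterministic Markov policies. Fix an optimal $\pi^*\in\Pi$, and write $\Phi^*=\Phi^{\pi^*}$ and $\Delta(\pi)=\langle\theta,\Phi^*-\Phi^\pi\rangle$. With $\|x\|_B^2=x^\top Bx$, define
$$\mathcal C=\inf_{\Lambda\in\mathcal L,\ \Lambda\succ0}\ \sup_{\pi\in\Pi}\frac{\|\Phi^\pi-\Phi^*\|_{\Lambda^{-1}}^2}{(\varepsilon+\Delta(\pi))^2}\ \le\ \frac{4H}{\lambda\varepsilon^2}.$$
Another choice of $\pi^*$ changes $\mathcal C$ by at most a factor four. For $S=H=1$ and $\varepsilon\to0$, it is the quantity $1/D_{\theta^*}$ of [1].

Throughout, $\varepsilon\in(0,1)$ and $\delta\in(0,1/64]$. An algorithm is **PAC** if, on every model above, it returns $\hat\pi\in\Pi$ with $\Delta(\hat\pi)\le\varepsilon$ with probability at least $1-\delta$. It uses $\tau$ episodes. We write
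$$L=\log\frac1\delta,\qquad k=Hr,\qquad p=\frac{2dH}{\lambda},\qquad \ell=C_0\log\frac{pA}{\varepsilon\delta}.$$
The letters $C,C_0,C_1,C_2$ denote sufficiently large absolute constants, and $O^*(x)$ means at most $p^Cx$.

An algorithm runs in **polynomial time** if its computation up to episode $j$ is polynomial in $j,p,A,1/\varepsilon$ and $L$. Real numbers are handled to polynomially many bits. Our procedures tolerate this rounding, and we suppress it.

## 3 Overview of Algorithmic Techniques

**Estimation error as a change of reward.** Least-squares value iteration returns the exact optimal $Q$-function of the *true* dynamics with a perturbed reward parameter $\theta+\xi$. This viewpoint is used, for example, in [16]. It lets us organize the algorithm in phases, as in a linear bandit.

Phase $m$ has tolerance $\varepsilon_m=2^{1-m}H$ and begins with an estimate $\bar Q$. Let $\bar\pi$ be greedy for $\bar Q$, and set
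$$\gamma_h(s,a)=\max_{a'}\bar Q_h(s,a')-\bar Q_h(s,a),\qquad \sigma(\pi)=\varepsilon_m+\mathbb E^\pi\sum_h\gamma_h,\qquad z^\pi=\Phi^\pi-\Phi^{\bar\pi}.$$
The phase must make $\xi$ small in the norm
$$\mathsf N(v)=\max\Big\{\sup_{\pi\in\Pi}\frac{|\langle v,z^\pi\rangle|}{\sigma(\pi)},\ \frac{\|v\|}{\sqrt\varepsilon}\Big\}.$$
For a design $X\succ0$ and a standard Gaussian vector $g$, the relevant radius and width are
$$R(X)=\max_{\|v\|_X=1}\mathsf N(v),\qquad w(X)=\mathbb E\,\mathsf N(X^{-1/2}g).$$
Roughly $w(X)^2+R(X)^2L$ episodes suffice. Planning evaluates $\mathsf N$, and hence $w$. The hard quantity is $R$.

**Two kinds of probes.** Let $\Psi_h(s,a)$ be the expected value of $\sum_{j\ge h}\phi_j$ when one plays $a$ in state $s$ at stage $h$ and then follows $\bar\pi$. Define
$$\psi_h(s,a)=\Psi_h(s,a)-\Psi_h(s,\bar\pi_h(s)).$$
Telescoping along a trajectory gives the performance difference identity
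$$z^\pi=\sum_h\mathbb E^\pi\psi_h(s_h,a_h).\tag{1}$$
Our opponent tries only Gaussian directions and the directions $X^{-1}\psi_h(s,a)$. We show that together they control $R^2$ within a factor $O(H\sqrt k)$. Using individual summands as candidate directions is related to an approximation algorithm for sparse PCA [17].

The opponent's response to a large width is built from
$$B(X)=\frac{\mathbb E\big[\mathsf N(X^{-1/2}g)(gg^\top-I)\big]}{w(X)}.$$

**The design player.** The procedure GAME (Appendix A.2) takes a gradient step whenever the opponent objects to a design. It uses Frank–Wolfe iterations only to realize a design by a policy or to separate it from $\mathcal L$, a device from projection-free online learning [18].

## 4 Algorithm and Sample Complexity Bound

Set
$$m^*=\Big\lceil\log_2\frac{2H}{\varepsilon}\Big\rceil,\qquad \lambda_0=\frac{\lambda}{4H},\qquad \iota_0=\frac{\lambda_0}{8dH},\qquad t_0=\frac{144\,dH^3}{\lambda_0^3\,\varepsilon}.$$
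Thus $\varepsilon_m>\varepsilon/2$ in every phase, and $\varepsilon_{m^*}\le\varepsilon$. Appendix A specifies the estimators and the value iteration routine FIT.

> **Algorithm 1: PROBE**
>
> 1. Find a policy $\nu_0$ with $\Lambda^{\nu_0}\succeq\lambda_0I$. Set $\bar Q=0$.
> 2. For $m=1,\dots,m^*$:
>    - Compute $\hat\psi$ with $\|\hat\psi_h(s,a)-\psi_h(s,a)\|\le\sqrt\varepsilon$ everywhere.
>    - For $t=t_0,2t_0,4t_0,\dots$, run GAME against $\mathrm{TEST}_t$ with step $\rho=\lambda_0/40$, until it returns a pair $(X,\nu)$. Abort if $t>C_2t_0/\varepsilon$.
>    - Set $\bar Q=\mathrm{FIT}(\nu,n)$, where $n=\lceil C_1H^2t(k+H\sqrt k\,\ell)\rceil$.
> 3. Return the policy greedy for $\bar Q$.
>
> **$\mathrm{TEST}_t(X)$.** Estimates have accuracy $\iota_0$ in the sense of Lemma 6. Returned matrices are scaled to unit Frobenius norm.
>
> 1. If $X$ has a unit eigenvector $u$ with eigenvalue below $\lambda_0/4$, return $uu^\top$.
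> 2. Estimate $w(X)$ and $B(X)$. If $\hat w>3\sqrt{kt}$, return $X^{1/2}\hat BX^{1/2}$.
> 3. Run $\lceil\ell/\varepsilon\rceil$ episodes of $\nu_0$. For every visited $(h,s)$ and every $a$ with $\hat\psi=\hat\psi_h(s,a)\ne0$, form $v=X^{-1}\hat\psi/\|\hat\psi\|_{X^{-1}}$. If some estimate $\hat{\mathsf N}(v)$ exceeds $3\sqrt t$, return $vv^\top$.
> 4. Otherwise, accept.

**Theorem 1 (Sample complexity of PROBE).** *PROBE is PAC and has total running time polynomial in $d,H,A,1/\lambda,1/\varepsilon$ and $L$. It satisfies*
$$\mathbb E\tau\le C\,m^*\,\mathcal C\,\big(H^{9/2}\sqrt r\,\ell+H^4r\big)+O^*\!\Big(\frac{\ell\log^2(2/\varepsilon)}{\varepsilon}\Big).$$

The next statement justifies $\mathcal C$ as the benchmark.

**Proposition 1 (Without computational constraints).**

*(a) On every model with mean rewards in $[-\frac12,\frac12]$, a PAC algorithm with $\mathbb P(\tau\le T)\ge\frac23$ has $T\ge\mathcal CL/27-2L/\lambda$. Consequently $\mathbb E\tau\ge\mathcal CL/81-L/\lambda$.*

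*(b) An exponential-time PAC algorithm satisfies the bound of Theorem 1 with $H^3\ell$ in place of $H^{9/2}\sqrt r\,\ell$.*

*(c) For even $d$ and $\varepsilon\le1/20$, every PAC algorithm has $\mathbb E\tau\ge d/(C\varepsilon^2)$ on some model with $H=1$, $\lambda=1/d$ and $\mathcal C\le4/\varepsilon^2$.*

Say that a PAC algorithm **has exponent $\alpha\ge0$** if, for some constant $b\ge1$ and all models and parameters,
$$\mathbb E\tau\le r^\alpha\Big(H\log\frac{pA}{\varepsilon}\Big)^b\,\mathcal CL+(pA)^b\Big(\frac{L}{\varepsilon^{2-1/b}}+\frac{L^{1-1/b}}{\varepsilon^b}\Big).\tag{2}$$
This permits arbitrary polynomial terms of lower order in either $1/\varepsilon$ or $L$.

The **planted clique hypothesis** concerns distinguishing $G(N,\frac12)$ from the same graph with a clique planted on $\lfloor N^{1/2-\eta}\rfloor$ random vertices. It asserts that, for each fixed $\eta\in(0,\frac12)$, no randomized polynomial-time test does so with error probabilities tending to zero.

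**Theorem 2 (The square root is necessary).** *Under the planted clique hypothesis, no polynomial-time PAC algorithm has exponent $\alpha<1/2$. This remains true if $r$ is replaced by $d$ in (2), and if the models are restricted to $H=1$ with at most $d$ equally likely states.*

The smallest exponent is therefore $0$ without computational constraints and, under the hypothesis, exactly $1/2$ in polynomial time.

**Note 1.** Explorable tabular MDPs are linear MDPs with indicator features and $r\le S\log(2A)$. For $L\le\sqrt S$, Theorem 1 attains the leading term of PERP in polynomial time, up to horizon factors and logarithms.

**Note 2.** The models in Theorem 2 are linear bandits whose arm set is drawn uniformly from a known list. This small departure from the setting of [1] already creates the full gap.

## 5 Sketch of Sample Complexity Analysis

The lemmas below hold on the event that all estimates meet their stated accuracy. They use the invariant
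$$\tfrac14(\varepsilon_m+\Delta(\pi))\le\sigma(\pi)\le4(\varepsilon_m+\Delta(\pi))\qquad\text{for all }\pi\in\Pi.\tag{3}$$

**1. Certifying a design.**

**Lemma 1 (Key Lemma).** *If $t\ge t_0$ and $\mathrm{TEST}_t$ accepts $X$, then $w(X)^2\le16kt$ and $R(X)^2\le105H\sqrt k\,t$.*

By (1), $\|z^\pi\|^2_{X^{-1}}$ is a sum of expected inner products between $z^\pi$ and the vectors $\psi_h$. Step 3 bounds each of these by about $\sqrt t\,\sigma(\pi)\|\psi_h\|_{X^{-1}}$. A policy can choose separately in each state whether to deviate from $\bar\pi$. This forces the expected length of $\psi_h$ to be at most $3w(X)\sigma(\pi)$. The width thus enters the bound on $R^2$ only to the first power.

**2. Bounding the length of a phase.**

**Lemma 2 (Phase length bound).** *Under (3), GAME returns a pair for some $t\le C(\mathcal C+t_0)$.*

Once $t$ is of this order, every objection points towards one fixed near-optimal design. Only polynomially many objections can then occur.

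**3. Ensuring progress.**

**Lemma 3.** *Suppose (3) holds in phase $m$. Except with probability $O^*(e^{-\ell})$, it holds in phase $m+1$, and the new greedy policy is $\varepsilon_m$-optimal.*

**4. The computational lower bound.** We use entrywise products of columns of a signed adjacency matrix as arms. In a random graph they satisfy a restricted isometry property, which makes $\mathcal C$ small. A planted clique increases $\mathcal C$ by almost $\sqrt d$, so the learner's stopping time detects it. Planted clique has previously been used to show that restricted isometry is hard to certify [19, 20]. Restricted isometry of products of adjacency columns is used algorithmically in [21].

## 6 Concluding Remarks

The game approach extends from linear bandits to linear MDPs with a loss of $\sqrt d$, and under the planted clique hypothesis no polynomial-time method has a smaller exponent. We have not optimized the powers of $H$ or the factor $m^*$, and we do not remove explorability. Proposition 1(c) shows that the term $r\mathcal C$ is needed on some instances, not on all. Theorem 2 uses general features, so it does not determine the optimal exponent for tabular MDPs.

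## References

[1] M. Zaki, A. Mohan, A. Gopalan. Explicit best arm identification in linear bandits using no-regret learners. arXiv:2006.07562.

[2] M. Soare, A. Lazaric, R. Munos. Best-arm identification in linear bandits. NeurIPS 2014.

[3] T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS 2019.

[4] R. Degenne, W. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. NeurIPS 2019.

[5] R. Degenne, P. Ménard, X. Shang, M. Valko. Gamification of pure exploration for linear bandits. ICML 2020.

[6] Y. Jedra, A. Proutiere. Optimal best-arm identification in linear bandits. NeurIPS 2020.

[7] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound. NeurIPS 2020.

[8] C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT 2020.

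[9] A. Wagenmaker, K. Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. NeurIPS 2022.

[10] A. Al-Marjani, A. Tirinzoni, E. Kaufmann. Towards instance-optimality in online PAC reinforcement learning. arXiv:2311.05638.

[11] A. Al-Marjani, A. Tirinzoni, E. Kaufmann. Active coverage for PAC reinforcement learning. COLT 2023.

[12] A. Narang, A. Wagenmaker, L. Ratliff, K. Jamieson. Sample complexity reduction via policy difference estimation in tabular reinforcement learning. arXiv:2406.06856.

[13] C. Kone, K. Jamieson. Optimal posterior sampling for policy identification in tabular Markov decision processes. AISTATS 2026.

[14] Z. Li, L. Ratliff, H. Nassif, K. Jamieson, L. Jain. Instance-optimal PAC algorithms for contextual bandits. NeurIPS 2022.

[15] V. Boone, O.-A. Maillard. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013.

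[16] A. Zanette, M. Wainwright, E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. NeurIPS 2021.

[17] S. O. Chan, D. Papailiopoulos, A. Rubinstein. On the approximability of sparse PCA. COLT 2016.

[18] D. Garber, B. Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. COLT 2022.

[19] P. Koiran, A. Zouzias. Hidden cliques and the certification of the restricted isometry property. IEEE Trans. Inf. Theory, 2014.

[20] T. Wang, Q. Berthet, Y. Plan. Average-case hardness of RIP certification. NeurIPS 2016.

[21] J. Błasiok, R.-D. Buhai, P. Kothari, D. Steurer. Semirandom planted clique and the restricted isometry property. arXiv:2404.14159.

[22] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[23] R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.

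[24] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

## A Technical lemmas

We use three published results.

**(F1) Matrix Chernoff bound [22].** Let $x_1,\dots,x_n\in\mathbb R^q$ be i.i.d., with $\mathbb Ex_ix_i^\top=I$ and $\|x_i\|^2\le b$. Then $\sum_ix_ix_i^\top\succeq nI/2$ except with probability $qe^{-n/(8b)}$.

**(F2) Talagrand's comparison inequality [23, §§8.5–8.6].** Suppose $\mathbb Ee^{\langle x,\zeta\rangle}\le e^{\|x\|^2}$ for all $x$. For every seminorm $f$, except with probability $2e^{-\ell}$,
$$f(\zeta)\le C\Big(\mathbb Ef(g)+\sqrt\ell\max_{\|x\|=1}f(x)\Big).$$

**(F3) Restricted isometry [24, Theorem 12.31].** Evaluate $q$ orthonormal functions bounded by one at $D$ independent sample points, and divide the resulting $D\times q$ matrix by $\sqrt D$ to get $Z$. If $D\ge Cn\log^4q$, then with probability tending to one as $q\to\infty$, every $x$ with at most $n$ nonzero entries satisfies $\|Zx\|^2\le2\|x\|^2$.

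Call an estimate *reliable* if, given the past, it meets its stated accuracy except with probability $O^*(e^{-\ell})$.

### A.1 Value iteration

Let $u$ be a known reward function with $|\max_au_h(s,a)|\le1$ for all $h,s$. It may be very negative on other actions.

The routine $\mathrm{FIT}(\nu,n,u)$ runs $n$ new episodes of $\nu$ for each stage $h$, and keeps only their stage-$h$ transitions. It sets $V_{H+1}=0$ and proceeds backwards. At stage $h$ it regresses $V_{h+1}(s_{h+1})$, clipped to $[-2H,2H]$, on $\phi_h(s_h,a_h)$ by least squares. With the resulting coefficient $\hat b_h$, it sets
$$Q_h=u_h+\langle\phi_h,\hat b_h\rangle,\qquad V_h=\max_aQ_h.$$
The routine $\mathrm{FIT}(\nu,n)$ takes $u=0$ and adds the observed reward to the regression target.

In either case, the conditional mean of the target is $\langle\phi_h,b_h\rangle$ for some $b_h$. Let $\xi\in\mathbb R^{dH}$ have blocks $\xi_h=\hat b_h-b_h$.

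**Lemma 4.** *Suppose $\Lambda^\nu\succeq\lambda'I$, $\iota\le1$ and $n\ge CH^2(d+\ell)/(\lambda'\iota^2)$.*

*(a) Conditionally on an event of probability at least $1-dHe^{-\ell}$,*
$$\mathbb Ee^{\langle x,\xi\rangle}\le\exp\big(5H^2\|x\|^2_{(\Lambda^\nu)^{-1}}/n\big)\quad\text{for all }x.$$

*(b) Except with probability $O^*(e^{-\ell})$, all $\|\xi_h\|\le\iota$. In that case $Q$ is the optimal $Q$-function of the true dynamics for the reward $u+\langle\phi,\xi\rangle$, or for $\langle\phi,\theta+\xi\rangle$ in the case of $\mathrm{FIT}(\nu,n)$.*

*Proof.* By (F1), with the stated probability each Gram matrix $\Gamma_h$ dominates $n/2$ times block $h$ of $\Lambda^\nu$. Condition on all the retained state–action pairs. Then $\xi_h=\Gamma_h^{-1}\sum_i\phi_{h,i}\eta_{h,i}$. Given also the data of later stages, the $\eta_{h,i}$ are independent, centered and subgaussian with variance proxy $4H^2+1$. Integrating in the order $h=1,\dots,H$ proves (a).

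The bound on $\|\xi_h\|$ follows from (a) and (F2). Backward induction now gives $|V_h|\le2(H-h+1)$, so clipping has no effect. The recursion for $Q$ is then the Bellman optimality equation for the stated reward. ∎

Take $\nu=\nu_0$ and apply the lemma with accuracy $\iota/(4H)$. With $O^*(\ell/\iota^2)$ episodes we reliably obtain:

- an $\iota$-optimal policy for $u$;
- the optimal value for $u$ within $\iota$, by averaging $V_1$ over new initial states;
- the $Q$-function of a fixed policy within $\iota$ everywhere, for $|u|\le1$, by using that policy's action in place of the maximum.

One data set serves any list of rewards fixed in advance, and each answer is reliable. Each coordinate of $\Psi$ is a $Q$-function of $\bar\pi$, so $\hat\psi$ costs $O^*(\ell/\varepsilon)$ episodes. Direct averaging reliably estimates $\Phi^\pi$ or $\Lambda^\pi$ within $\iota$ using $O^*(\ell/\iota^2)$ episodes.

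### A.2 Details of GAME

A *test* takes a symmetric matrix $X$ and either accepts it or returns a symmetric $G$ with $\|G\|_F=1$. It is *consistent with* $\Lambda^*\in\mathcal L$ if, whenever $\|X-\Lambda^*\|_F\le\sqrt H$, any returned $G$ satisfies
$$\langle G,\Lambda^*-X\rangle\ge\rho.\tag{4}$$

GAME has a step $\rho\in(0,1)$, starts at $X=0$, and plays at most $\lfloor H/\rho^2\rfloor+1$ rounds. If the test returns $G$, the round ends with $X\leftarrow X+\rho G$.

If the test accepts, GAME takes any policy $\nu$ and an estimate $Y$ of $\Lambda^\nu$ within $\rho/2$ in Frobenius norm. It then repeats these steps.

1. If $\|X-Y\|_F\le4\rho$, return $(X,\nu)$.
2. Put $G=(X-Y)/\|X-Y\|_F$. Find a $\rho/2$-optimal policy $\pi$ for the reward $\phi^\top G\phi$, and an estimate $Y'$ of $\Lambda^\pi$ within $\rho/2$.
3. If $\langle G,Y'-Y\rangle<2\rho$, end the round with $X\leftarrow X-\rho G$.
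4. Otherwise mix $Y'$ into $Y$, and $\pi$ into $\nu$, with weight $\rho^2/H$.

**Lemma 5.** *GAME makes $\mathrm{poly}(H/\rho)$ calls to its subroutines. If it returns $(X,\nu)$, then $X$ was accepted and $\|X-\Lambda^\nu\|_F\le5\rho$. It does return a pair if the test is consistent with some $\Lambda^*\in\mathcal L$.*

*Proof.* By convexity, $\|Y-\Lambda^\nu\|_F\le\rho/2$ throughout. This proves the claim about the output.

Since $\|Y'-Y\|_F^2\le9H$, Step 4 reduces $\|X-Y\|_F^2$ by at least $(16-9)\rho^4/H$. Also $\|X\|_F\le H/\rho+1$. This bounds the number of calls, and we impose the bound as a cap in case an estimate fails.

When Step 3 ends a round, every $\Lambda\in\mathcal L$ satisfies
$$\langle G,\Lambda\rangle\le\langle G,Y'\rangle+\rho<\langle G,Y\rangle+3\rho<\langle G,X\rangle-\rho.$$
Thus $-G$ satisfies (4). With a consistent test, every update of $X$ therefore reduces $\|X-\Lambda^*\|_F^2$ by at least $\rho^2$. This quantity starts at most $H$, so some round ends by returning a pair. ∎

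**Burn-in.** For $h=1,\dots,H$, run GAME on block $h$ alone, with $\rho=\lambda/20$. The test returns $uu^\top$ if a unit eigenvector $u$ has eigenvalue below $\lambda/2$, and accepts otherwise. Explorability makes this test consistent. We obtain a policy $\nu_h$ whose block $h$ dominates $\lambda I/4$.

Planning for a reward at stage $h$ needs regressions only at earlier stages. The uniform mixture of $\nu_1,\dots,\nu_{h-1}$ supplies the data for these. Finally, let $\nu_0$ be the uniform mixture of all the $\nu_h$. The cost is $O^*(\ell)$ episodes.

The policy $\nu_0$ also covers states. For every policy $\pi$ and set of states $E$,
$$\mathbb P^\pi(s_h\in E)\le\mathbb P^{\nu_0}(s_h\in E)/\lambda_0.\tag{5}$$
This is immediate for $h=1$. For $h>1$, write the probability of entering $E$ as $\langle\phi_{h-1},b\rangle\in[0,\|b\|]$. Then
$$\lambda_0\|b\|^2\le\mathbb E^{\nu_0}\langle\phi_{h-1},b\rangle^2\le\|b\|\,\mathbb P^{\nu_0}(s_h\in E),$$
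while $\mathbb P^\pi(s_h\in E)\le\|b\|$.

### A.3 Evaluating the norm

**Lemma 6.** *Let $\iota\le1/4$. Using $O^*(\ell/(\iota^2\varepsilon))$ episodes, one can reliably estimate:*

*(a) $\mathsf N(v)$ within a factor $1\pm\iota$, for each $v$ in a list fixed in advance;*

*(b) $w(X)$ within a factor $1\pm\iota$, and $B(X)$ within $\iota$ in Frobenius norm.*

*The time is polynomial in the length of the list, $1/\iota$ and the problem parameters.*

*Proof.* (a) Take $\|v\|=1$, and put $\mathsf N_+(v)=\sup_\pi\langle v,z^\pi\rangle/\sigma(\pi)\le4\sqrt H/\varepsilon$. For $\beta\ge\varepsilon^{-1/2}$, consider
$$K(\beta)=\sup_\pi\big[\langle v,z^\pi\rangle-\beta\sigma(\pi)\big].$$
This is the optimal value for the reward $u=\langle v,\phi\rangle-\beta\gamma$, minus $\langle v,\Phi^{\bar\pi}\rangle+\beta\varepsilon_m$. Since $\gamma\ge0$ vanishes on the actions of $\bar\pi$, we have $|\max_au_h|\le1$ however large $\beta$ is.

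We can therefore estimate $K(\beta)$ within $\iota\sqrt\varepsilon/2$ at the stated cost. This error is at most $\iota\beta\sigma(\pi)$ for every $\pi$. A nonpositive estimate implies $\mathsf N_+(v)\le(1+\iota)\beta$, and a positive one implies $\mathsf N_+(v)\ge(1-\iota)\beta$.

Query a geometric grid of ratio $1+\iota$ from $\varepsilon^{-1/2}$ to $8\sqrt H/\varepsilon$, for both $v$ and $-v$. This determines $\mathsf N(v)$ within $1\pm O(\iota)$. Rescale $\iota$ by a constant.

(b) Put $f(x)=\mathsf N(X^{-1/2}x)$ and $w=w(X)$. Since $f$ is a norm, $f(x)\le2w\|x\|$. Hence $f(g)(1+\|g\|^2)/w$ has second moment $O^*(1)$.

Draw $O(\ell)$ groups of $O^*(\iota^{-2})$ Gaussian vectors. By Chebyshev's inequality, each group has the following two properties with probability at least $3/4$:

- its averages of $f(g)$ and of all entries of $f(g)(gg^\top-I)$ are within $\iota w/p^C$ of their means;
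- its average of $f(g)(1+\|g\|^2)$ is $O^*(w)$.

By the second property, evaluating $f$ through (a) with relative error $\iota/O^*(1)$ at most doubles the error bound in the first. Take entrywise medians over the groups, and divide the matrix estimate by $\hat w$. ∎

## B Proof of Key Lemma

Acceptance gives $X\succeq\lambda_0I/4$ and $w:=w(X)\le4\sqrt{kt}$. Write $|x|=\|x\|_{X^{-1}}$. Fix $\pi\in\Pi$, and abbreviate $z=z^\pi$ and $\sigma=\sigma(\pi)$.

**Step 1: the width bounds the expected length of $\psi_h$.** Fix $h$ and a vector $v$. Define policies $\pi^+$ and $\pi^-$ as follows. Both follow $\pi$ before stage $h$ and $\bar\pi$ after it. At stage $h$, the policy $\pi^\pm$ follows $\pi$ where $\pm\langle v,\psi_h(s,\pi_h(s))\rangle>0$, and follows $\bar\pi$ elsewhere.

Both $\gamma$ and $\psi$ vanish on the actions of $\bar\pi$, and $\gamma\ge0$. Thus $\sigma(\pi^\pm)\le\sigma$, and (1) gives
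$$\mathbb E^\pi|\langle v,\psi_h\rangle|=\langle v,z^{\pi^+}-z^{\pi^-}\rangle\le2\,\mathsf N(v)\,\sigma .$$
Take $v=X^{-1/2}g$ and average over $g$. A standard normal variable has mean absolute value above $2/3$, so
$$\mathbb E^\pi|\psi_h|\le3w\sigma.\tag{6}$$

**Step 2: almost all states pass the second probe.** Call $(h,s)$ *bad* if, for some action, the vector $v$ formed in Step 3 of the test has $\mathsf N(v)>4\sqrt t$. The bad states are determined before the test samples its episodes, and visiting one prevents acceptance.

If the bad states at some stage have $\nu_0$-probability above $\varepsilon$, they are missed with probability at most $e^{-\ell}$. We count this among the estimation failures. Otherwise, by (5), they have probability at most $\varepsilon/\lambda_0$ under $\pi$ at each stage.

**Step 3: combining the probes.** We have $|\hat\psi_h-\psi_h|\le e_0:=2\sqrt{\varepsilon/\lambda_0}$ and $|\psi_h|\le4\sqrt{H/\lambda_0}$. At a state that is not bad, the definition of $\mathsf N$ gives $\hat\psi_h^\top X^{-1}z\le4\sqrt t\,\sigma|\hat\psi_h|$. Therefore
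$$\psi_h^\top X^{-1}z\le4\sqrt t\,\sigma(|\psi_h|+e_0)+e_0|z|.$$
At bad states use Cauchy–Schwarz. Summing by (1) and applying (6),
$$|z|^2\le4\sqrt t\,\sigma\,(3Hw\sigma+He_0)+\big(He_0+4H^{3/2}\lambda_0^{-3/2}\varepsilon\big)|z|.$$
The last bracket is at most $6H^{3/2}\lambda_0^{-3/2}\sqrt\varepsilon\le\sqrt{t_0}\,\varepsilon/2\le\sqrt t\,\sigma$. Hence $x=|z|/(\sqrt t\,\sigma)$ satisfies
$$x^2\le48H\sqrt k+4+x,$$
which gives $x^2\le105H\sqrt k$. Finally,
$$R(X)^2=\max\Big\{\sup_\pi\frac{|z^\pi|^2}{\sigma(\pi)^2},\ \frac1{\varepsilon\lambda_{\min}(X)}\Big\},$$
and the second term is at most $t_0$. ∎

## C Proof of the bound on phase length

Choose a design with value at most $\mathcal C+1$ in the definition of $\mathcal C$. Let $\Lambda^*$ be its average with $\Lambda^{\nu_0}$, so that $\Lambda^*\succeq\lambda_0I/2$.

By (3), $\varepsilon+\Delta(\pi)\le8\sigma(\pi)$ for every $\pi$. Also $\sigma(\bar\pi)\le\sigma(\pi)$. The triangle inequality through $\Phi^*$ gives
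$$\|z^\pi\|_{(\Lambda^*)^{-1}}/\sigma(\pi)\le R_0:=16\sqrt{2(\mathcal C+1)}.$$
The vectors $\pm(\Lambda^*)^{-1/2}z^\pi/\sigma(\pi)$ lie in dimension $dH$, and there are at most $2A^{SH}$ of them. Their Gaussian width is thus at most $R_0\sqrt{2k}$. Including the Euclidean part of $\mathsf N$,
$$R(\Lambda^*)\le R_0+\sqrt{\frac2{\lambda_0\varepsilon}},\qquad w(\Lambda^*)\le R_0\sqrt{2k}+\sqrt{\frac{2dH}{\lambda_0\varepsilon}}.$$
So $R(\Lambda^*)^2\le t^*$ and $w(\Lambda^*)^2\le kt^*$, where $t^*=C(\mathcal C+t_0)$.

We show that $\mathrm{TEST}_t$ is consistent with $\Lambda^*$ for every $t\ge t^*$. Assume $\|X-\Lambda^*\|_F\le\sqrt H$, so that $\|X\|_F\le2\sqrt H$.

**Case 1: a small eigenvalue.** Here $u^\top(\Lambda^*-X)u\ge\lambda_0/4\ge\rho$.

**Case 2: a large width.** Here $w:=w(X)\ge2\sqrt{kt}\ge2w(\Lambda^*)$. Put $f(x)=\mathsf N(X^{-1/2}x)$ and $B=B(X)$.

The matrix $wB$ is the Hessian at zero of the convex function $x\mapsto\mathbb Ef(x+g)$, so $B\succeq0$. Gaussian integration by parts gives $wB=\mathbb E[\nabla f(g)g^\top]$. Since $\langle\nabla f(g),g\rangle=f(g)$, we get $\operatorname{tr}B=1$.

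Let $\Sigma=X^{-1/2}\Lambda^*X^{-1/2}$. The vector $X^{-1/2}\Sigma^{-1/2}g$ has covariance $(\Lambda^*)^{-1}$. As $f$ is a norm, $f(y)\ge\langle\nabla f(g),y\rangle$ for all $y$. Therefore
$$w(\Lambda^*)=\mathbb Ef(\Sigma^{-1/2}g)\ge w\operatorname{tr}(B\Sigma^{-1/2})\ge w\,\langle B,\Sigma\rangle^{-1/2},$$
where the last step is Jensen's inequality in an eigenbasis of $\Sigma$. It follows that $\langle B,\Sigma-I\rangle\ge3$.

Since $\|\Sigma-I\|_F\le5dH/\lambda_0\le1/\iota_0$,
$$\langle X^{1/2}\hat BX^{1/2},\Lambda^*-X\rangle=\langle\hat B,\Sigma-I\rangle\ge2.$$
The matrix $X^{1/2}\hat BX^{1/2}$ has Frobenius norm at most $4\sqrt H$, so (4) holds after scaling.

**Case 3: a confusing direction.** Here $\|v\|_X=1$ and $\mathsf N(v)\ge2\sqrt t$. Thus $\|v\|_{\Lambda^*}\ge\mathsf N(v)/R(\Lambda^*)\ge2$, and $\langle vv^\top,\Lambda^*-X\rangle\ge3$. As $\|vv^\top\|_F\le4/\lambda_0$, (4) holds after scaling.

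By Lemma 5, the doubling ends at some $t\le2t^*$. Since $\mathcal C\le t_0/\varepsilon$, the algorithm does not abort. ∎

## D Justification of the phase update

We prove Lemma 3. The returned pair satisfies $\Lambda^\nu\succeq X-5\rho I\succeq X/2\succeq\lambda_0I/8$. Because $t\ge t_0$, Lemma 4 applies with $\iota=1$. By that lemma, (F2) and Lemma 1, except with probability $O^*(e^{-\ell})$,
$$\mathsf N(\xi)\le\frac{CH}{\sqrt n}\big(w(X)+R(X)\sqrt\ell\big)\le\frac1{64},$$
provided $C_1$ is large enough. Together with (3), this gives
$$|\langle\xi,\Phi^\pi-\Phi^*\rangle|\le\frac{\sigma(\pi)+\sigma(\pi^*)}{64}\le\frac{\Delta(\pi)}{16}+\frac{\varepsilon_m}8 .$$

Let $\Delta'$ denote suboptimality under the reward parameter $\theta+\xi$. Then
$$\Delta'(\pi)=\Delta(\pi)-\langle\xi,\Phi^\pi-\Phi^*\rangle+\sup_{\pi'}\big[\langle\xi,\Phi^{\pi'}-\Phi^*\rangle-\Delta(\pi')\big].$$
The supremum lies in $[0,\varepsilon_m/8]$. Hence
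$$|\Delta'(\pi)-\Delta(\pi)|\le\Delta(\pi)/16+\varepsilon_{m+1}/2.\tag{7}$$

By Lemma 4(b), the new $\bar Q$ is the optimal $Q$-function for $\theta+\xi$. The performance difference identity shows that the new $\sigma(\pi)$ equals $\varepsilon_{m+1}+\Delta'(\pi)$. So (7) implies (3) for phase $m+1$. The new greedy policy has $\Delta'=0$, so (7) also shows that it is $\varepsilon_m$-optimal. ∎

## E Proof of the bound on sample complexity

**Proof of Theorem 1.** In phase 1 we have $\sigma\equiv H$ and $\Delta\le2H$, so (3) holds. Lemmas 2 and 3 carry it through all phases, and the output is $\varepsilon$-optimal.

The algorithm makes at most $(pA\ell/\varepsilon)^C$ estimates, each failing with probability $O^*(e^{-\ell})$. For large $C_0$, the total failure probability is at most $\varepsilon\delta$.

The burn-in uses $O^*(\ell)$ episodes. Each phase tries $O(\log(2/\varepsilon))$ values of $t$. Each trial makes $O^*(1)$ subroutine calls of $O^*(\ell/\varepsilon)$ episodes each. These costs, and that of $\hat\psi$, are within the lower-order term of the theorem.

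When no estimate fails, the final call to FIT in each phase uses
$$Hn\le C(\mathcal C+t_0)\big(H^4r+H^{9/2}\sqrt r\,\ell\big)$$
episodes. Summing over phases gives the stated bound on this event.

The caps ensure that $\tau=O^*(\ell\log^2(2/\varepsilon)/\varepsilon^2)$ always. The failure event therefore contributes only to the lower-order term.

All computation consists of polynomially many regressions, eigendecompositions and maximizations over $A$ actions. Every policy used is a mixture of polynomially many greedy policies. ∎

**Proof of Proposition 1(b).** In Step 3 of the test, use instead all vectors $v=X^{-1/2}u$, with $u$ in a $\frac12$-net of the unit sphere of size at most $5^{dH}$. Use $\ell+dH\log5=O^*(\ell)$ in place of $\ell$ for these estimates.

Acceptance now gives $R(X)\le8\sqrt t$, and Appendix C is unchanged. Appendix D then holds with $n=\lceil C_1H^2t(k+\ell)\rceil$. ∎

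## F Proofs of the lower bounds

### F.1 Proof of Proposition 1(a)

Let $\Gamma_0$ be the expected sum of $\phi_h\phi_h^\top$ over all stages of the first $\min\{\tau,T\}$ episodes. Put $\Gamma=\Gamma_0+2LI$. By convexity of $\mathcal L$ and explorability, $\Gamma\preceq(T+2L/\lambda)\Lambda$ for some $\Lambda\in\mathcal L$.

Suppose $T+2L/\lambda<\mathcal CL/27$. Then there is a policy $\pi$ such that $z=\Phi^\pi-\Phi^*$ and $q=\varepsilon+\Delta(\pi)$ satisfy $\|z\|^2_{\Gamma^{-1}}>27q^2/L$. Set
$$\xi=\frac{3q\,\Gamma^{-1}z}{\|z\|_{\Gamma^{-1}}^2},\qquad\text{so that}\qquad\langle\xi,z\rangle=3q,\quad\|\xi\|_\Gamma^2<L/3.$$
In particular $\|\xi\|<1/2$, so both $\theta\pm\xi$ are admissible with the same dynamics.

No policy is $\varepsilon$-optimal for both. Indeed, compare such a policy with $\pi$ under $\theta+\xi$, and with $\pi^*$ under $\theta-\xi$. Adding the two inequalities gives $\langle\xi,z\rangle\le\Delta(\pi)+2\varepsilon<3q$.

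Hence, for one of the two alternatives, the event that $\tau\le T$ and the output is wrong for that alternative has probability at least $1/3$ under $\theta$. It has probability at most $\delta$ under the alternative. By data processing, the KL divergence between the truncated transcripts is at least $L/3-\log2\ge L/6$. But this divergence equals $\frac12\|\xi\|^2_{\Gamma_0}<L/6$, a contradiction.

Markov's inequality gives the bound on $\mathbb E\tau$. ∎

### F.2 Proof of Proposition 1(c)

Take $S=d/2$ equally likely states, two actions and indicator features. In each state one action, chosen uniformly and independently, has mean $10\varepsilon$, and the other has mean zero. The uniform design $I/d$ gives $\mathcal C\le4/\varepsilon^2$.

An $\varepsilon$-optimal policy is correct in at least $90\%$ of the states. Suppose $\mathbb E\tau\le T/10$ on all these models. Stopping after $T$ episodes then identifies the better action in an expected fraction at least $0.9(0.9-\delta)>3/4$ of the states. By Fano's inequality applied to each state, this requires $\Omega(S)$ nats of information. Each episode supplies at most $50\varepsilon^2$ nats, so $T=\Omega(d/\varepsilon^2)$. ∎

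### F.3 Proof of Theorem 2

Suppose a polynomial-time PAC algorithm satisfies (2) with $d^\alpha$, where $\alpha<1/2$. Fix $\eta>0$ with $\alpha+4\eta<1/2$. Given a graph on $N$ vertices, put
$$d=\lfloor N/2\rfloor,\qquad\kappa=\lfloor N^{1/2-\eta}\rfloor,\qquad S=\lfloor d^{1-3\eta}\rfloor .$$
Below, "with high probability" means with probability tending to one as $N\to\infty$.

**The model.** Let $x_1,\dots,x_d\in\{\pm1\}^d$ be the columns of the signed adjacency matrix between the first $d$ vertices and the next $d$, with $+1$ denoting an edge. Draw independent uniform sign vectors $\omega_1,\dots,\omega_{d^2}\in\{\pm1\}^d$. Assign each pair $j<j'$ independently to a uniformly random state in $\{1,\dots,S\}$.

Let $H=1$ and $\theta=0$, with a uniform initial state. For each pair assigned to it and each $c\le d^2$, a state has an action with feature
$$d^{-1/2}\,\omega_c\circ x_j\circ x_{j'},$$
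where $\circ$ is the entrywise product. Pad with zero-feature actions to get $A=d^4$. Let $\pi^*$ always play a zero action. Then $\Phi^*=0$ and $\Delta\equiv0$.

With high probability every state receives a pair and, by (F1),
$$d^{-2}\sum_c\omega_c\omega_c^\top\succeq I/2.\tag{8}$$
Playing a fixed pair in each state, with uniform $c$, then gives a design $\Lambda\succeq I/(2d)$. So the model is explorable with $\lambda=1/(2d)$.

**Case 1: no planted clique.** Form the matrix whose columns are all the nonzero features, multiplied by $\sqrt d$. Its $d$ rows are independent evaluations of distinct degree-three monomials on the uniform cube $\{\pm1\}^{d+d^2}$. These monomials are orthonormal and bounded by one, and there are at most $d^4$ of them. So (F3) applies with sparsity $S$.

For $\pi\in\Pi$, the vector $S\Phi^\pi$ is a sum of at most $S$ distinct feature columns. With high probability, therefore, $\|\Phi^\pi\|^2\le2/S$ for all $\pi$. The design above gives
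$$\mathcal C\le\frac{4d}{S\varepsilon^2}=O(d^{3\eta}/\varepsilon^2).\tag{9}$$

**Case 2: a planted clique.** With high probability the clique contains at least $\kappa/3$ row vertices and $\kappa/3$ column vertices. There are then $\Omega(d^{1-2\eta})\gg S\log S$ pairs of clique columns, so with high probability every state receives one.

Choose such a pair in each state, and let $y$ be the average of the products $x_j\circ x_{j'}$ over the states. Then $y_i=1$ in every clique row $i$. The policy $\pi_c$ that plays these pairs with sign vector $\omega_c$ has $\Phi^{\pi_c}=d^{-1/2}\omega_c\circ y$.

Every positive definite $\Lambda\in\mathcal L$ has $\Lambda_{ii}\le1/d$, and hence $(\Lambda^{-1})_{ii}\ge d$. By (8),
$$d^{-2}\sum_c\|\Phi^{\pi_c}\|_{\Lambda^{-1}}^2\ge\frac1{2d}\sum_iy_i^2(\Lambda^{-1})_{ii}\ge\frac\kappa6 .$$
Consequently
$$\mathcal C\ge\frac{\kappa}{6\varepsilon^2}.\tag{10}$$

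**The test for a clique.** Set $\varepsilon=d^{-c_1}$ and $\delta=2^{-d^{c_2}}$. Choose first the integer $c_1$ and then the integer $c_2$ large enough, in terms of $b$, that the additive term in (2) is at most $L/\varepsilon^2$. Put
$$T=\Big\lfloor\frac{\kappa L}{200\,\varepsilon^2}\Big\rfloor,$$
which is polynomial in $N$. Simulate the algorithm on the model for at most $T$ episodes. This takes polynomial time.

In Case 1, (2) and (9) give $\mathbb E\tau\le d^{\alpha+3\eta}(\log d)^{O(1)}L/\varepsilon^2=o(T)$. The algorithm therefore stops with high probability.

In Case 2, (10) gives $T<\mathcal CL/27-2L/\lambda$ for large $N$. By Proposition 1(a), whose alternatives change only $\theta$, the algorithm stops with probability less than $2/3$.

Repeat the simulation $N$ times, and report a clique if fewer than $5/6$ of the runs stop. Both error probabilities tend to zero, contradicting the planted clique hypothesis. ∎
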